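\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\title{A Payoff-Based Formula for Equilibrium Selection\\
under Replicator Dynamics\\ in Large Random Common-Interest Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which equilibrium replicator dynamics select in an $n\times n$
common-interest game with independent entries uniform on $[0,1]$, starting from a
uniformly random state. Each action is assigned a one-dimensional integral
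computed from the payoffs and the initial state. With probability tending to one
as $n\to\infty$, the trajectory converges to the endpoint of the best-response
path from the action with the smallest integral. Of the roughly $n/2$ pure
equilibria, only $n^{5/6+o(1)}$ attract almost all initial states, each with basin
probability $n^{-5/6+o(1)}$. The deciding action emerges at time
$(6+o(1))\sqrt{n/\log n}$, but convergence takes time $n^{k+o(1)}$, where the
integer $k$ has limiting law $\Pr(k=r)=r/(r+1)!$. The results extend, with other
constants in place of $5/6$ and $6$, to positively dependent uniform payoffs that
coincide only near the top of their range. These games need not have a
potential. Independent payoffs for the two players are not covered.
\end{abstract}

\section{Introduction}
A game with many strict equilibria raises two questions about learning: which
equilibrium is reached from a given initial state, and how the initial states are
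divided among the equilibria. For replicator dynamics, a first integral answers
both in two-action coordination games. Hirota \cite{Hirota} turns this first
integral into a sufficient condition for convergence in any bimatrix game, and
finds in random games that its coverage falls quickly as actions are added. We
show that in random games with common interests, both questions again have
explicit answers when the number of actions is large.

\paragraph{Contributions.}
The first three statements concern $n\times n$ games in which both players receive
the same payoff, with independent entries uniform on $[0,1]$ and a uniformly
random initial state. They hold with probability tending to one.
\begin{enumerate}
\item \emph{A formula for the limit.} The limit is found by minimizing an explicit
integral over the actions and then following best responses
(Theorem~\ref{thm:selection}). No trajectory of the game has to be computed.
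\item \emph{Basin sizes.} The selected equilibrium has basin probability
$n^{-5/6+o(1)}$ (Theorem~\ref{thm:basins}). Thus a vanishing fraction of the
equilibria attracts almost everything. They are reached from actions with an
unusually high payoff against the uniform mixture, which is the quantity that
decides risk dominance in symmetric two-action games.
\item \emph{Convergence time.} The time is $n^{k+o(1)}$, where $k$ is the length of
the best-response path (Theorem~\ref{thm:time}). It is polynomial in probability,
but every exponent $k\ge1$ occurs with positive limiting probability.
\item \emph{Games without a potential.} We prove all three theorems for
exchangeable, positively dependent uniform payoffs that agree above some level
$1-\delta$. The basin exponent then depends only on their correlation.
\end{enumerate}

\paragraph{Related work.}
Zhang and Hofbauer \cite{ZH} and Panageas and Piliouras \cite{PP} compute or bound
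replicator basins in small or structured games by means of invariants. For
general bimatrix games, basin probabilities can be noncomputable \cite{Hirota2}.

For random potential games, the rigorous results that we know concern discrete
best-response dynamics \cite{DG,MQS,CMQS,AMP}. The closest is by Collevecchio,
Mimun, Quattropani and Scarsini \cite[Theorem~4.4]{CMQS}, who find expected basin
probabilities of order $1/n$ throughout the ranking of equilibria. The limiting
laws for the length and final payoff of a best-response path are essentially
contained in \cite{MQS,CMQS}. What is new here is that replicator dynamics follow
such a path, where the path starts, and how long each step takes. Delays that
grow from step to step also drive the worst-case lower bounds of \cite{APPS}.

Replicator and Lotka--Volterra equations with random coefficients have been
studied by nonrigorous mean-field methods \cite{OD,GF,RBBC}. From this literature
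we take the cavity idea of deleting one action and treating its effect by linear
response. Finite-time divergence is also reported there \cite{RBBC}. In our problem
the outcome is decided by one extreme action, so the approximation must be proved
for all actions at once and continued through the divergence. Deciding a
competition by the first explosion time is familiar from reinforced urns
\cite{Davis}.

\section{A payoff-based index and the main results}\label{sec:main}
This section defines the random game and the index, and states the three theorems.

Let the pairs $(A_{ij},B_{ij})$, $1\le i,j\le n$, be independent copies of an
exchangeable pair $(\mathsf A,\mathsf B)$ with uniform marginals on $[0,1]$. Its law
does not depend on $n$. We assume:
\begin{enumerate}
\item[(H1)] $\E[\mathsf A\mid\mathsf B]$ is a nondecreasing function of $\mathsf B$.
\item[(H2)] For some $\delta\in(0,1]$, $\mathsf A=\mathsf B$ whenever
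$\max\{\mathsf A,\mathsf B\}>1-\delta$.
\end{enumerate}
Common-interest games are the case $\mathsf A=\mathsf B$. By (H1) and (H2),
$\mathsf A$ has positive covariance with every bounded strictly increasing function
of $\mathsf B$. In particular, the correlation $\Gamma$ of the pair lies in $(0,1]$.
The dynamics are
\begin{equation}\label{eq:rep}
\dot p_i=p_i\bigl((Aq)_i-p^\top Aq\bigr),\qquad
\dot q_j=q_j\bigl((B^\top p)_j-p^\top Bq\bigr).
\end{equation}
The initial strategies are uniform on their simplices, independent of each other
and of the game. ``With high probability'' (w.h.p.) means with probability tending
to one over both the game and the initial state. For a given game, $V(e)$ denotes
the probability of convergence to a pure equilibrium $e$.

\paragraph{The index.}
An \emph{action} is a row or a column, and $p_\beta$ is the probability that its
owner assigns to action $\beta$. At the initial state, set
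\[
\gamma_\beta=\frac{d}{dt}\log p_\beta,\qquad
\chi_\beta=\frac{d^2}{dt^2}\log p_\beta-\frac{\Gamma}{12}\,p_\beta .
\]
For a row $i$, the two derivatives are $(Aq)_i-p^\top Aq$ and
$(A\dot q)_i-\dot p^\top Aq-p^\top A\dot q$. All these numbers are obtained in
$O(n^2)$ arithmetic operations. Define
\begin{equation}\label{eq:index}
I_\beta=\int_0^\infty
\frac{ds}{\sqrt{\gamma_\beta^2+2\chi_\beta s+\frac{\Gamma}{6}p_\beta(e^s-1)}}
\end{equation}
if $\gamma_\beta>0$ and the radicand stays positive, and $I_\beta=\infty$ otherwise.
The integral is the blow-up time of
$\ddot s=\chi_\beta+\frac{\Gamma}{12}p_\beta e^s$ with $s(0)=0$ and
$\dot s(0)=\gamma_\beta$.

\paragraph{Best-response paths.}
For an action $\alpha$, put $\alpha_0=\alpha$ and let $\alpha_{r+1}$ be the other
player's best reply to $\alpha_r$, which is almost surely unique. Let $k(\alpha)$ be
the least $k\ge1$ with $\alpha_{k+1}=\alpha_{k-1}$. When it exists, $\alpha_{k-1}$ and
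$\alpha_k$ form a strict pure equilibrium $e(\alpha)$.

\paragraph{The constants.}
For $z\ge0$ and $g\in\mathbb R$, let $\Theta(z,g)\in(0,\infty]$ be the blow-up time of
\begin{equation}\label{eq:riccati}
W'=z+gW+\tfrac{\Gamma}{2}W^2,\qquad W(0)=0 .
\end{equation}

\begin{lemma}\label{lem:var}
On $\{z\ge0,\ z+g^2/4\le1\}$, the function $\Theta$ has a unique minimizer
$(z_*,g_*)$. It satisfies $z_*,g_*>0$ and $z_*+g_*^2/4=1$. Write
\[
\Theta_*=\Theta(z_*,g_*),\qquad \theta=1-g_*^2/8\in(1/2,1).
\]
For $\Gamma=1$ we have $z_*=2/3$, $g_*=2/\sqrt3$, $\Theta_*=\sqrt3$ and $\theta=5/6$.
\end{lemma}
\begin{proof}
Since $\Theta(u^2z,ug)=\Theta(z,g)/u$ for $u>0$, it suffices to minimize $4z+g^2$
subject to $\Theta=2$. Put $\zeta=g^2-2\Gamma z$. The substitution
$\Gamma W+g=-2y'/y$ gives $y''=\zeta y/4$, and $\Theta$ is the first zero of $y$.
Thus $\Theta=2$ exactly when $\zeta>-\pi^2$ and $g=\sqrt\zeta\coth\sqrt\zeta$. Then
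$g^2=\zeta+F(\zeta)$ and $2\Gamma z=F(\zeta)$, where
\[
F(\zeta)=\frac{\zeta}{\sinh^2\sqrt\zeta}=\prod_{r\ge1}\Bigl(1+\frac{\zeta}{r^2\pi^2}\Bigr)^{-2}.
\]
The product shows that $F$ is strictly log-convex. Hence
$4z+g^2=\zeta+(1+2/\Gamma)F(\zeta)$ is strictly convex, and it tends to infinity at
both ends of its domain. Since $F'(0)=-1/3$, its minimizer is nonnegative, and is
$0$ when $\Gamma=1$. In that case $(z,g)=(1/2,1)$, and rescaling gives the stated
values.
\end{proof}

\begin{theorem}[Selection]\label{thm:selection}
Assume (H1) and (H2). W.h.p.\ the index \eqref{eq:index} has a unique minimizer
$\alpha^*$, and the trajectory of \eqref{eq:rep} converges to $e(\alpha^*)$.
Moreover, w.h.p.\ $\alpha^*$ is the first action whose probability reaches
$n^{-1/2}$. This happens at time $(\Theta_*+o(1))\sqrt{12n/\log n}$, when both
strategies are still within $o(1)$ of their initial values in total variation.
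\end{theorem}

\begin{theorem}[Basin sizes]\label{thm:basins}
Assume (H1) and (H2), and fix $\eps>0$. The pure equilibria with
\[
n^{-\theta-\eps}\le V(e)\le n^{-\theta+\eps}
\]
have total basin probability tending to one in probability. In particular,
w.h.p.\ some set of at most $n^{\theta+\eps}$ equilibria attracts a fraction $1-o(1)$
of the initial states, and every set of at most $n^{\theta-\eps}$ equilibria attracts
a fraction $o(1)$.
\end{theorem}

\begin{theorem}[Convergence time and payoff]\label{thm:time}
Assume (H1) and (H2). Let $t_c$ be the earliest time after which both actions of
the limiting equilibrium keep probability at least $3/4$. Then
$\log t_c/\log n-k(\alpha^*)\to0$ in probability, and
\[
\Pr\bigl(k(\alpha^*)=r\bigr)\to\frac{r}{(r+1)!}\qquad(r=1,2,\dots).
\]
W.h.p.\ both players receive the same limiting payoff $v$, and $n(1-v)$ converges
in law to the density $\exp(e^{-x}-2x)$ on $x>0$.
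\end{theorem}

\paragraph{Idea of the proof.}
Playing an action pushes the opponent towards good replies to it. Because payoffs
are positively correlated, those replies reward the action in turn. This feedback
gives every action its own copy of \eqref{eq:riccati} (Section~\ref{sec:cavity}).
The first copy to blow up takes over before any other can interfere
(Section~\ref{sec:leader}). Afterwards the players change actions one at a time.
Each change must erase an accumulated deficit at a rate of order $1/n$, which
multiplies the elapsed time by about $n$ (Section~\ref{sec:path}). A finer expansion
identifies the winner (Section~\ref{sec:index}), and counting the actions able to win
gives $\theta$ (Section~\ref{sec:basins}).

\section{Examples: games with and without a potential}\label{sec:example}
This section specializes the theorems to two payoff laws.

\paragraph{Common interests.}
Here $\Gamma=1$, and there are $(1/2+o(1))n$ pure equilibria w.h.p.\ \cite{MQS}. By
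\eqref{eq:profile} below, the action $\alpha^*$ starts with probability about
$\frac23(\log n)/n$ and payoff advantage about $\frac13\sqrt{(\log n)/n}$. It is
therefore neither the most likely action nor the initial best reply, for which
the corresponding constants are $1$ and $1/\sqrt3$. Half of its advantage comes
from its mean payoff and half from the opponent's initial strategy. Only
$n^{5/6+o(1)}$ actions have so large a mean payoff.

\paragraph{Comparison with the capture region.}
In the same games, consider the certificate of \cite{Hirota} with zero shifts and
all nontarget actions selected. It requires one player's minimum log ratio to
exceed its sign threshold. The negative part of a difference of two independent
uniform variables has mean $1/6$, so w.h.p.\ all these thresholds are at least
$\log(n/7)$. Some action must then have probability above $1/8$. The union of these
capture regions therefore has measure at most $2n(7/8)^{n-1}$, whereas
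Theorem~\ref{thm:selection} gives the limit on a set of measure $1-o(1)$.

\paragraph{Games without a potential.}
Fix $0<\delta<1$. With probability $\delta$, let $\mathsf A=\mathsf B$ be uniform on
$[1-\delta,1]$. Otherwise let the two payoffs be independent and uniform on
$[0,1-\delta]$. Then (H1) and (H2) hold with $\Gamma=1-(1-\delta)^3$, and this law is
within $2\delta$ of the independent law in total variation. W.h.p.\ some $2\times2$
subgame has a strict improvement cycle, so there is no ordinal potential.

\section{One action against the rest}\label{sec:cavity}
We derive a scalar equation for each action and show that it survives small
changes to the game.

\paragraph{Notation.}
Put
\[
L=\log n,\quad \ell=\log L,\quad \kappa=\ell^8,\quad K=e^{\ell^2},\quad f=e^{-\kappa/10}.
\]
The letter $N$ denotes a factor $\exp(O(\ell^7))$ that may change from line to line.
Thus $N=n^{o(1)}$, it absorbs powers of $K$ and $L$, and $N\sqrt f=o(L^{-10})$.
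Constants $c,C>0$ depend only on the payoff law. Error terms are uniform over
actions and times, and $\|\cdot\|$ is the Euclidean or operator norm. By symmetry we
write proofs for a row $\alpha$.

Let $a=\sqrt{12}(A-\frac12)$ and $b=\sqrt{12}(B-\frac12)$ entrywise. Define a matrix
$M$ indexed by the $2n$ actions by $M_{ij}=a_{ij}/\sqrt n$ and
$M_{ji}=b_{ij}/\sqrt n$ for a row $i$ and a column $j$, with all other entries zero.
Realize the initial strategies by normalizing independent standard exponential
variables $Z_\beta$. We call $w_\beta=np_\beta$ the \emph{weight} of $\beta$. With primes
denoting derivatives in $\tau=t/\sqrt{12n}$, the dynamics become
\begin{equation}\label{eq:score}
x'=Mw,\qquad w=\Psi(x),\qquad x_\beta(0)=\log Z_\beta,
\end{equation}
where $\Psi$ normalizes $(e^{x_\beta})$ to have sum $n$ for each player. We call
$x'_\beta$ the \emph{speed} of $\beta$. The Jacobian of $\Psi$ has one block
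$\diag(v)-vv^\top/n$ for each player's weight vector $v$. Finally, set
$m=M\mathbf 1$ and $g=MZ$.

\begin{lemma}[Initial data]\label{lem:data}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] All $Z_\beta$ lie in $[n^{-2},2L]$. For each player and $r\le4$, the average
of $Z_\beta^r$ is $r!+O(n^{-1/3})$.
\item[(b)] $\|M\|\le C$, and $\|M_{HH}\|\le1/K$ for every set $H$ of at most $fn$
actions.
\item[(c)] $Z_\beta+g_\beta^2/4+(m_\beta-g_\beta/2)^2\le(1+o(1))L$ for every $\beta$.
\item[(d)] Some action has $(Z_\beta/L,g_\beta/\sqrt L)=(z_*,g_*)+o(1)$. At most $fn$
actions have $Z_\beta>\kappa/8$ or $|g_\beta|>\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from union bounds and Chebyshev's inequality. An $h\times h$
matrix with independent, centred, bounded entries has norm at most $C(\sqrt h+u)$
with probability at least $1-2e^{-u^2}$ \cite[Theorem~4.4.5]{Ver}. This bounds
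$\|M\|$. Taking $h=\lceil fn\rceil$ and $u^2=3h\log(en/h)$, a union bound over
submatrices gives $\|M_{HH}\|\le C\sqrt{f\kappa}$, which proves (b).

The uniform law satisfies $\E e^{ua_{ij}}\le e^{u^2/2}$. Let $\Pi$ be an orthogonal
projection of rank at most two, independent of $Z_\alpha$ and of the row $a_\alpha$.
Averaging over a Gaussian vector gives
$\E e^{u\|\Pi a_\alpha\|^2/2}\le(1-u)^{-1}$ for $0<u<1$. The choice $u=1-1/L$ yields
\begin{equation}\label{eq:budget}
\Pr\bigl(Z_\alpha+\tfrac12\|\Pi a_\alpha\|^2>L+\sqrt L\bigr)=o(1/n).
\end{equation}
Project onto the span of $\mathbf 1$ and the vector $Z^c$ of column variables. By
(a), $\|\Pi a_\alpha\|^2=(1+o(1))(m_\alpha^2+(g_\alpha-m_\alpha)^2)$, which gives (c).

Given $Z^c$ satisfying (a), the pairs $(Z_i,g_i)$ are independent over rows, and
$\log\E e^{u\sqrt Lg_i}=(1+o(1))u^2L$ for fixed $u$. By the G\"artner--Ellis theorem
\cite[Theorem~2.3.6]{DZ}, $(Z_i/L,g_i/\sqrt L)$ falls in any fixed neighbourhood of
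$(z_*,g_*)$ with probability at least $n^{-1+\eta}$ for some $\eta>0$. This proves the
first claim of (d). The expected number of actions in the second claim is
$O(ne^{-\kappa/8})=o(fn)$.
\end{proof}

\paragraph{Regular solutions and cavities.}
Fix the horizon $\tau_{\max}=2\Theta_*/\sqrt L$. Let $\mu(\tau)$ be the maximum of
$\kappa$ and all weights up to time $\tau$. A solution is \emph{$u$-regular} on
$[0,T']\subseteq[0,\tau_{\max}]$ if, on this interval:
\begin{enumerate}
\item[(R1)] all weights and absolute speeds are at most $uK$;
\item[(R2)] $\int_0^{T'}\sqrt\mu\,d\tau\le u\ell^3$;
\item[(R3)] at most $fn$ actions are \emph{heavy}, meaning that their weight ever
exceeds $u\kappa$ or their absolute speed ever exceeds $u\kappa^4$.
\end{enumerate}
Let $T$ be the last time up to which \eqref{eq:score} is $1$-regular. The
\emph{cavity} of $\alpha$ is the system with $\alpha$ deleted and the weights still
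normalized to sum $n$. Its objects are written $M_\circ,\Psi_\circ,x_\circ,w_\circ$, and
$T_\circ$ is the last time up to which it is $2$-regular. The cavity is independent of
$(Z_\alpha,a_\alpha,b_\alpha)$. Lemma~\ref{lem:data} gives regularity at time zero, also
for the cavities, since deletion changes initial weights by a factor $1+O(L/n)$
and speeds by $O(L/\sqrt n)$.

Let $J(\tau)$ be the Jacobian of $\Psi_\circ$ at $x_\circ(\tau)$, and let $\Phi(\tau,s)$ be
the propagator of $d'=M_\circ Jd$. Let $\lambda_\circ$ be the row player's average speed
in the cavity under its mixed strategy. Define
\[
h(\tau)=M_{\alpha\cdot}w_\circ(\tau)-\lambda_\circ(\tau),\qquad
R(\tau,s)=M_{\alpha\cdot}J(\tau)\Phi(\tau,s)M_{\cdot\alpha}.
\]
Thus $h$ is the advantage that $\alpha$ would have if it had no influence, and $R$
measures its feedback on itself.

\begin{lemma}[Linear response]\label{lem:response}
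W.h.p., for every $\alpha$ and $0\le s\le\tau\le T_\circ$:
\begin{enumerate}
\item[(a)] $\|\Phi(\tau,s)\|\le N$, $|\lambda_\circ|\le C\kappa$ and
$\|w_\circ'\|\le C\kappa^2\sqrt n$.
\item[(b)] All coordinates of $\Phi(\tau,s)M_{\cdot\alpha}$ and of
$M_\circ J(\tau)\Phi(\tau,s)M_{\cdot\alpha}$ are $O(N/\sqrt n)$.
\item[(c)] $h(\tau)=g_\alpha+O(\kappa^3)$ and
$R(\tau,s)=\Gamma+\Gamma^2(\tau-s)^2+o(1/L)$.
\item[(d)] For $0\le P\le P_{\max}:=ne^{-\sqrt L}$, put
$U_j=e^{P(b_{\alpha j}-\sqrt3)}$ and $\nu=\E U_j\ge c/(1+P)$. Let $X_j$ be any one of
$1$, $a_{\alpha j}$, $b_{\alpha j}$, $a_{\alpha j}b_{\alpha j}$, $a_{ij}$ and
$a_{ij}b_{\alpha j}$, with $i\ne\alpha$. Then
\[
\Bigl|\sum_jq_{\circ j}(\tau)\bigl(X_jU_j-\E[X_jU_j\mid\text{cavity}]\bigr)\Bigr|\le\nu/L .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $H$ be the heavy set of the cavity. Regularity gives
$\|w_\circ\|^2\le C\kappa n$, hence $\|x_\circ'\|\le C\sqrt{\kappa n}$ and
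$|\lambda_\circ|\le C\kappa$. Treating $H$ and its complement separately gives the bound
on $w_\circ'$. Write $J=J_0+D_H$ with $D_H=\diag(w_\circ\mathbf 1_H)$, so that
$\|J_0\|\le C\kappa$. By Lemma~\ref{lem:data}(b), a solution of $d'=M_\circ Jd$ satisfies
\[
\|d\|'\le C\kappa\|d\|+C\mu\|d_H\|,\qquad \|d_H\|'\le C\kappa\|d\|.
\]
Since $\mu$ is nondecreasing, $\sqrt{\kappa/\mu}\,\|d\|+\|d_H\|$ has logarithmic
derivative at most $C\sqrt{\kappa\mu}$. By (R2),
$\|\Phi\|\le C\sqrt K\exp(C\sqrt\kappa\,\ell^3)\le N$.

For the other parts, condition on the cavity. Each concentration bound for the
deleted row fails with probability $n^{-\omega(1)}$, and each quantity is Lipschitz in
$(\tau,s,P)$ with constant $n^{O(1)}$. A union bound over a grid and over the actions
therefore gives uniformity.

Part (b) is Hoeffding's inequality. So is the estimate for $h$, because
$\|w_\circ(\tau)-w_\circ(0)\|\le C\kappa^2\sqrt{n/L}$. In (d), the summands are $O(K/n)$
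and their total variance is $O(K\nu/n)$. Bernstein's inequality bounds the failure
probability by $2\exp(-cn\nu/(KL^2))$.

It remains to estimate $R=a_\alpha^\top Qb_\alpha/n$, where $Q$ is the column block of
$J\Phi$. The sums $\sum_{l<j}Q_{jl}b_{\alpha l}$ and $\sum_{l<j}Q_{lj}a_{\alpha l}$ are
$O(N)$ by Hoeffding's inequality. Reveal the pairs $(a_{\alpha j},b_{\alpha j})$ in order,
stopping if this bound fails. Azuma's inequality gives
$R=\Gamma\operatorname{tr}Q/n+O(N/\sqrt n)$.

Let $\Phi_0$ be the propagator of $M_\circ J_0$. The Hilbert--Schmidt norm of $D_H$ is
at most $2K\sqrt{fn}$. By Duhamel's formula, that of $J\Phi-J_0\Phi_0$ is at most
$N\sqrt{fn}$, so replacing $J\Phi$ by $J_0\Phi_0$ changes the trace by $o(n/L)$. Expand
$\Phi_0$ in iterated integrals. The term of order zero contributes $n+o(n/L)$. The
term of order one has zero diagonal blocks. Orders three and higher contribute
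$O(n\kappa^4L^{-3/2})$. In the term of order two we may replace each $J_0$ by
$\diag(Z\mathbf 1_{H^c})$, because the difference is a matrix of rank at most two and
norm $O(\kappa)$, plus one of norm $O(\kappa^5/\sqrt L)$. This term contributes
\[
\frac{n(\tau-s)^2}{2}\Bigl(\frac1{n^2}\sum_{i,j}Z_iZ_j^2a_{ij}b_{ij}+o(1)\Bigr),
\]
where restoring $H$ and $\alpha$ to the sum costs $o(1)$. The normalized sum is
$2\Gamma+o(1)$ w.h.p.\ by Chebyshev's inequality.
\end{proof}

An \emph{$\alpha$-variant} of the data is obtained by adding some $\eps\in[0,1]$ to
$Z_\alpha$ and changing at most $e^{\ell^3}$ payoff pairs arbitrarily within $[0,1]^2$.
The original data are a variant. In the next lemma, $Z_\alpha,g_\alpha,h,R$ and the
cavity belong to the original data.

\begin{lemma}[Scalar equation]\label{lem:scalar}
Assume the conclusions of Lemmas~\ref{lem:data} and~\ref{lem:response}. For any
$\alpha$-variant, with matrix $\widetilde M$ and solution $x$, put
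\[
W=\int_0^\tau w_\alpha,\qquad \omega=\log\frac{p_\alpha}{1-p_\alpha},\qquad
\mathcal E=\frac{N(1+W^2)}{\sqrt n}.
\]
As long as $\tau\le T_\circ$ and $W\le n^{2/5}$, every $\beta\ne\alpha$ satisfies
\begin{equation}\label{eq:close}
|x_\beta-x_{\circ\beta}|\le N(1+W)/\sqrt n,\qquad
\bigl|(\widetilde M_\circ\Psi_\circ(x))_\beta-x'_{\circ\beta}\bigr|\le\mathcal E,
\end{equation}
and
\begin{gather}
\omega'=h(\tau)+\int_0^\tau R(\tau,s)w_\alpha(s)\,ds+O(\mathcal E),\qquad
x_\alpha'=\omega'+O(\kappa+\mathcal E),\label{eq:scalar}\\
W'=Z_\alpha+g_\alpha W+\tfrac\Gamma2W^2+o(L+W^2).\label{eq:ric}
\end{gather}
In particular,
\begin{equation}\label{eq:twosided}
w_\alpha\le C(L+W^2),\qquad w_\alpha\ge\Gamma W^2/4\quad\text{if }W\ge C\sqrt L .
\end{equation}
\end{lemma}
\begin{proof}
Put $\Delta=(1+W+\int_0^\tau W^2)/\sqrt n$, and first work while $\Delta\le n^{-1/20}$.
Let $d=x-x_\circ$ on the actions other than $\alpha$. Their weights are $\Psi_\circ(x)$,
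with the row coordinates multiplied by $1-w_\alpha/n$. While $\|d\|_\infty\le1$, Taylor's
formula gives $\Psi_\circ(x)=w_\circ+Jd+S_1$ and
\[
d'=M_\circ Jd+M_{\cdot\alpha}w_\alpha+M_\circ S_1+S_2,\qquad
\|S_1\|\le N\|d\|_4^2,\quad \|S_2\|\le\frac{N(1+w_\alpha)}{\sqrt n}.
\]
Here $S_2$ accounts for the factor $1-w_\alpha/n$ and the changed payoffs. Write
$d=D+\rho$, where $D=\int_0^\tau\Phi(\tau,s)M_{\cdot\alpha}w_\alpha(s)\,ds$. By
Lemma~\ref{lem:response}(b), $\|D\|_\infty\le NW/\sqrt n$, so
$\|S_1\|\le N(W^2/\sqrt n+\|\rho\|^2)$. Duhamel's formula gives
\[
\|\rho(\tau)\|\le N\Bigl(\Delta+\sup_{s\le\tau}\|\rho(s)\|^2\Bigr).
\]
By continuity, $\|\rho\|\le N\Delta$ and $\|d\|_\infty\le N\Delta=o(1)$ throughout.

Now apply the rows of $\widetilde M$ to $\Psi_\circ(x)=w_\circ+JD+J\rho+S_1$. The last two
terms and the changed payoffs contribute $O(\mathcal E_0)$, where
$\mathcal E_0=N(\Delta+W^2/\sqrt n)$. For $\beta\ne\alpha$, so does $JD$, by
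Lemma~\ref{lem:response}(b). For $\alpha$, the term $JD$ contributes $\int Rw_\alpha$. The
derivative $\omega'$ is $x'_\alpha$ minus the average speed of the other rows, and that
average is $\lambda_\circ+O(\mathcal E_0)$. This proves \eqref{eq:close} and
\eqref{eq:scalar} with errors $N\Delta$ and $\mathcal E_0$.

Since $\mathcal E_0=o(1+W)$, we have $\omega'=g_\alpha+\Gamma W+o(\sqrt L+W)$. The
derivative of $-n\log(1-p_\alpha)$ with respect to $W$ is exactly $\omega'$. Integrating
shows that $p_\alpha=o(1)$ and gives \eqref{eq:ric}, hence \eqref{eq:twosided}.
Finally, \eqref{eq:twosided} implies $\Delta\le C(L+W)/\sqrt n$. So the restriction on
$\Delta$ holds while $W\le n^{2/5}$, and the errors have the stated form.
\end{proof}

\section{Emergence of a single leader}\label{sec:leader}
We show that regularity ends when one action starts to blow up, and that a tiny
extra initial weight lets this action take over alone. The arguments are
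deterministic, given the conclusions of Lemmas~\ref{lem:data}
and~\ref{lem:response}.

\begin{lemma}\label{lem:race}
Every cavity has $T_\circ\ge T$, and $T=(\Theta_*+o(1))/\sqrt L$. Some action $\alpha$ has
$w_\alpha(T)=K$, and every such action satisfies
\begin{equation}\label{eq:profile}
\bigl(Z_\alpha/L,\ g_\alpha/\sqrt L,\ m_\alpha/\sqrt L\bigr)=(z_*,g_*,g_*/2)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
On $[0,\min\{T,T_\circ\}]$ we have $W\le K$. By \eqref{eq:close}, the cavity is
$3/2$-regular there, so $T_\circ\ge T$. Lemma~\ref{lem:scalar} thus applies to every
action on $[0,T]$.

By \eqref{eq:twosided} and \eqref{eq:scalar}, all speeds are $O(\sqrt K)$. Since $W$
stays finite until $T$, \eqref{eq:twosided} also gives
$W(\tau)\le C\sqrt L+C/(T-\tau)$. Hence
\[
\sqrt\mu\le C\min\bigl\{\sqrt K,\ \sqrt L+1/(T-\tau)\bigr\},
\]
whose integral is $O(\ell^2)$. If $Z_\beta\le\kappa/8$ and $|g_\beta|\le\kappa$, then
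\eqref{eq:scalar} keeps the speed of $\beta$ at $O(\kappa^3)$ and its weight below
$\kappa/4$. So (R2), (R3) and the speed bound in (R1) persist beyond $T$. Either
$T=\tau_{\max}$, or some weight equals $K$ at $T$.

In the time $\sqrt L\,\tau$, the angle $\psi=\arctan(W/\sqrt L)$ of an action $\beta$ has
derivative
\[
\frac{Z_\beta}{L}\cos^2\psi+\frac{g_\beta}{\sqrt L}\sin\psi\cos\psi+\frac\Gamma2\sin^2\psi+o(1)
\]
by \eqref{eq:ric}. Blow-up corresponds to crossing $\pi/2$, which happens
transversally, so continuous dependence on parameters applies. The action in
Lemma~\ref{lem:data}(d) forces $\sqrt L\,T\le\Theta_*+o(1)$, and hence
$w_\alpha(T)=K$ for some $\alpha$. For such an action, $\psi\to\pi/2$ at $T$. Any
subsequential limit $(z,g,T')$ of $(Z_\alpha/L,g_\alpha/\sqrt L,\sqrt L\,T)$ therefore has
$\Theta(z,g)\le T'\le\Theta_*$. Lemmas~\ref{lem:var} and~\ref{lem:data}(c) finish the
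proof.
\end{proof}

Say that a row $\alpha$ \emph{takes over} if the following hold, with the deterministic
error terms supplied by the next proof. The definition for columns is symmetric.
\begin{enumerate}
\item[(T1)] It satisfies \eqref{eq:profile}, and all $Z_\beta$ lie in $[n^{-2},3L]$.
\item[(T2)] It reaches probability $n^{-1/2}$ before any other action. This happens
at $\tau=(\Theta_*+o(1))/\sqrt L$, when both strategies have moved by $o(1)$ in total
variation.
\item[(T3)] At some time $t_1\le n$ with $t_1=n^{1-o(1)}$, we have
$\log(p_\alpha/p_i)\ge n^{1-o(1)}$ for all rows $i\ne\alpha$, $\max_jq_j=o(1)$, and
$\log q_j=\Lambda B_{\alpha j}+\text{const}+O(N)$ with $\Lambda=n^{1-o(1)}$.
\end{enumerate}
By (T2), at most one action takes over. We call it the \emph{leader}.

\begin{proposition}\label{prop:takeover}
If $w_\alpha(T)=K$ for the original data, then $\alpha$ takes over in every
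$\alpha$-variant with $\eps\ge1/L$.
\end{proposition}
\begin{proof}
Condition (T1) follows from Lemma~\ref{lem:race}, since passing to a variant changes
$Z_\alpha,g_\alpha,m_\alpha$ by $O(1)$.

\emph{Step 1: the extra weight advances the blow-up.} Write $w,W$ for the original
quantities of $\alpha$ and $\widetilde w,\widetilde W$ for those of the variant. By
\eqref{eq:twosided}, $W(T)\ge c\sqrt K$, and the time $\tau_1$ at which $W=K^{1/4}$
satisfies $T-\tau_1\ge cK^{-1/4}$.

Suppose that $\widetilde W\le n^{1/10}$ on $[0,\tau_1]$, and put
$\xi=\log(\widetilde w/w)$. Subtracting the two versions of \eqref{eq:scalar} cancels
$h$ and gives
\[
\xi(\tau)\ge\frac1{4L^2}+\int_0^\tau\!\!\int_0^uR(u,s)\,w(s)\bigl(e^{\xi(s)}-1\bigr)\,ds\,du .
\]
As $R\ge\Gamma/2$, the function $\xi$ stays positive, and
$\xi\ge Y:=1/(4L^2)+\frac\Gamma2\iint w\xi$. Thus $Y'\ge0$ and
$Y''\ge\frac\Gamma2W'Y$. Let $v\ge\sqrt L$. By the time $W$ has grown from $v$ to $2v$,
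$Y'$ is at least $\Gamma v/2$ times the value of $Y$ at $W=v$. Growing from $2v$ to $4v$
takes time at least $c/v$. So each quadrupling of $W$ multiplies $Y$ by at least
$1+c$. There are at least $c\ell^2$ quadruplings before $\tau_1$, whence
$\xi(\tau_1)>L$. This is impossible, because $\widetilde w\le n$ and $w(\tau_1)\ge1$.

So $\widetilde W$ reaches $n^{1/10}$ before $\tau_1$. By \eqref{eq:twosided}, it reaches
$n^{2/5}$ within a further time $Cn^{-1/10}$, at some $\tau_2<T\le T_\circ$. Until $\tau_2$,
every other weight is $(1+o(1))$ times its cavity value, and so is at most $3K$.
Condition (T2) follows from Lemma~\ref{lem:response}(a) and the angle argument in
Lemma~\ref{lem:race}.

\emph{Step 2: the opponent's response.} From now on we work in the variant and use
the time $s=\sqrt n\,\tau=t/\sqrt{12}$, in which the speeds are $aq$ and $b^\top p$. Let
$\hat p$ be the row strategy conditioned on avoiding $\alpha$, and let $P_0=n^{-1/10}$.
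At $s_0=\sqrt n\,\tau_2$, Lemma~\ref{lem:scalar} gives $q_j=(1+o(1))q_{\circ j}$ and
\begin{equation}\label{eq:handover}
p_\alpha\ge cP_0^2,\qquad a_\alpha\!\cdot q=(\Gamma+o(1))P_0,\qquad
\max_{i\ne\alpha}|a_i\!\cdot q|+\|b^\top\hat p\|_\infty\le Nn^{-1/5}.
\end{equation}
Define probability vectors $q^P_j\propto q_j(s_0)e^{Pb_{\alpha j}}$, and set
$G_i(P)=a_i\cdot q^P$. For a generic standardized payoff pair, let
$\varphi(P)=\E[\mathsf ae^{P\mathsf b}]/\E e^{P\mathsf b}$. By (H1) and (H2), $\varphi(0)=0$,
$\varphi'(0)=\Gamma$, $\varphi>0$ on $(0,\infty)$ and $\varphi(\infty)=\sqrt3$. Hence
$\varphi(P)\ge c\min\{P,1\}$.

Replacing $q_\circ$ by $q(s_0)$ and inserting the changed payoffs alters the sums in
Lemma~\ref{lem:response}(d) by $o(\nu)$. Also, $dG_i/dP$ is the covariance of $a_i$ and
$b_\alpha$ under $q^P$. So for $P\le P_{\max}$ we have $\max_jq^P_j\le N(1+P)/n$, and the
functions $G_\alpha-\varphi$ and $G_i$ $(i\ne\alpha)$ are $o(1)$ together with their first
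derivatives. For $P\le1$ we integrate the derivatives from \eqref{eq:handover}. For
all $P\le P_{\max}$ this gives
\begin{equation}\label{eq:tilt}
G_\alpha(P)\ge c\min\{P_0+P,1\},\qquad \max_{i\ne\alpha}|G_i(P)|=o(G_\alpha(P)).
\end{equation}

\emph{Step 3: takeover.} Put $P=\int_{s_0}^sp_\alpha$ and
$y=\int_{s_0}^s(1-p_\alpha)b^\top\hat p$, so that $q_j(s)\propto q_j^Pe^{y_j}$. Run the
system until $1-p_\alpha=n^{-10}$, or until equality holds in one of
\begin{equation}\label{eq:boot}
s-s_0\le n^{0.11},\qquad P\le L^2,\qquad \|y\|_\infty\le1,\qquad \max_i\hat p_i\le n^{-0.99}.
\end{equation}
Up to this time, $\|\hat p\|\le n^{-0.495}$ and $\|q\|+\|q^P\|\le N/\sqrt n$. Since
$\|a\|+\|b\|\le C\sqrt n$, we get $\|y\|\le Cn^{0.115}$ and
\begin{gather*}
\|q-q^P\|_1\le C\|q^P\|\|y\|\le Nn^{-0.385},\\
\|\hat p(s)-\hat p(s_0)\|_1\le2\int_{s_0}^s\|\hat p\|\|aq\|\le Nn^{-0.385}.
\end{gather*}
The second bound and \eqref{eq:handover} give $\|y\|_\infty\le Nn^{-0.09}$. The first
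bound and \eqref{eq:tilt} show that $d\omega/ds\ge c\min\{P_0+P,1\}$ and that all other
row speeds are $o(d\omega/ds)$. As $\omega$ increases by at most $11L$, each $\hat p_i$
changes by a factor $n^{o(1)}$. The derivative of $-\log(1-p_\alpha)$ with respect to $P$
is $d\omega/ds$, so
\[
-\log(1-p_\alpha)\ge c\min\{(P_0+P)^2,P_0+P\}.
\]
Thus $P\le CL$ and $s-s_0=\int dP/p_\alpha\le C(1/P_0+L)$. All four inequalities in
\eqref{eq:boot} remain strict, and the run ends with $1-p_\alpha=n^{-10}$.

While $1-p_\alpha\le n^{-9}$ and $P\le P_{\max}$, the vector $y$ changes by only
$O(n^{-7})$, so \eqref{eq:tilt} keeps $p_\alpha$ increasing. For $P\ge1$, the row $\alpha$
gains on every other row at rate at least $c$. Finally, the column scores at $s_0$
are $O(N)$ by (R1) and \eqref{eq:close}. So (T3) holds when $P=P_{\max}$, with
$\Lambda=\sqrt{12}\,P_{\max}$.
\end{proof}

\section{From the leader to the equilibrium}\label{sec:path}
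We show that a leader exists, that the largest payoffs near it are distributed as
they are near a fixed action, and that the trajectory follows its best-response
path.

Call a row $i$ and a column $j$ \emph{adjacent} if $A_{ij}>1-L/n$. For large $n$, (H2)
makes this equivalent to $B_{ij}>1-L/n$, and the two payoffs are then equal. The
resulting graph has independent edges of probability $L/n$. All its degrees are at
most $L^2$, except with probability $n^{-\omega(1)}$. The \emph{neighbourhood}
$\mathcal N_\alpha$ consists of the ball of radius $\lfloor\ell\rfloor$ about $\alpha$ and all
payoffs between its actions, up to relabelling and exchange of the players.

\begin{proposition}\label{prop:local}
W.h.p.\ there is a leader. The law of its neighbourhood is within $o(1)$, in total
variation, of the law of the neighbourhood of a fixed action.
\end{proposition}
\begin{proof}
Let $\Omega_\alpha$ be the event that the conclusions of Lemmas~\ref{lem:data}
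and~\ref{lem:response} hold and that $\alpha$ is the first action, in a fixed order,
with $w_\alpha(T)=K$. Then $\sum_\alpha\Pr(\Omega_\alpha)=1-o(1)$. Since $Z_\alpha$ is
exponential, every set $S$ of data satisfies
\begin{equation}\label{eq:shift}
\Pr(\text{data}\in S)\ge e^{-\eps}\Pr(\text{data with $Z_\alpha$ increased by $\eps$}\in S).
\end{equation}

Fix $\alpha$, sample a game $\widetilde{\mathcal G}$, and reveal its ball about $\alpha$ with
the payoffs inside it. The other payoff pairs are conditionally independent. Those
joining the interior of the ball to its complement are conditioned to be non-edges,
and the rest have the original law. Form a game $\mathcal G$ as follows. Resample all
pairs inside the ball. Replace each conditioned pair, independently with
probability $L/n$, by a sample conditioned to be an edge. Then $\mathcal G$ has the
original law and is independent of $\mathcal N_\alpha(\widetilde{\mathcal G})$. Except with
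probability $o(n^{-2})$, the ball has $e^{O(\ell^2)}$ actions and the two games differ
in at most $e^{\ell^3}$ pairs.

Apply Proposition~\ref{prop:takeover} with original game $\mathcal G$, variant game
$\widetilde{\mathcal G}$ and $\eps=1/L$. By \eqref{eq:shift}, every set $\mathcal F$ of
neighbourhoods satisfies
\[
\Pr(\alpha\text{ takes over},\ \mathcal N_\alpha\in\mathcal F)\ge
e^{-1/L}\Pr(\Omega_\alpha)\Pr(\mathcal N_\alpha\in\mathcal F)-n^{-2}.
\]
The events on the left are disjoint, and $\Pr(\mathcal N_\alpha\in\mathcal F)$ does not
depend on $\alpha$. Summing over $\alpha$ proves both claims.
\end{proof}

Fix $k\ge1$ and $0<\eps<5^{-k-3}$. Call $\alpha$ \emph{$(k,\eps)$-clean} if $k(\alpha)=k$
and:
\begin{enumerate}
\item[(C1)] for $1\le r\le k+1$, the action $\alpha_{r-1}$ has at least two neighbours,
and $\alpha_r$ beats every other reply to it by at least $n^{-1-\eps}$;
\item[(C2)] for $1\le r\le k$, if $\beta\ne\alpha_{r-1}$ is adjacent to $\alpha_r$ and
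$\beta'\ne\alpha_r$ is adjacent to $\beta$, then $\beta'$ earns at most $1-n^{-\eps}$
against $\alpha_{r-1}$.
\end{enumerate}
For large $n$, this is a property of $\mathcal N_\alpha$.

\begin{lemma}\label{lem:path}
For large $n$, if the leader $\alpha$ is $(k,\eps)$-clean, then the trajectory converges
to $e(\alpha)$ and $|\log t_c/\log n-k|\le5^{k+1}\eps$.
\end{lemma}
\begin{proof}
The \emph{lead} of an action over another action of the same player is the
logarithm of the ratio of their probabilities. An action \emph{holds} if all its
leads are at least $L^2$. Over a polynomial time, opposing actions that trail by
$L^2/2$ change any lead by only $o(1)$, and we omit such terms. Put
$\eps_r=5^{r+1}\eps$. We claim that $\alpha_0$ holds on $[t_1,n^{2-\eps_0}]$, and that
$\alpha_r$ holds on $[n^{r+\eps_r},n^{r+2-\eps_r}]$ for $1\le r\le k$.

While $\alpha_0$ holds after $t_1$, (T3) gives
$\log q_j=(\Lambda+t-t_1)B_{\alpha j}+\text{const}+O(N)$. Columns with
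$B_{\alpha j}\le1-n^{-1+\eps}$ therefore trail $\alpha_1$ by at least $n^{\eps/2}$. For the
other columns, $A_{\alpha j}=B_{\alpha j}$ by (H2). So the leads of $\alpha_0$, which start at
$n^{1-o(1)}$ or more, fall at rate at most $n^{-1+\eps}$. This proves the claim for
$r=0$.

Assume the claim for $r-1$. Write $\eta=\eps_{r-1}$, and let $[t_-,t_+]$ be the interval
given there, so that $t_+=n^{r+1-\eta}$. For a competitor $\beta'$ of $\alpha_r$, let
$D_{\beta'}\ge n^{-1-\eps}$ be the advantage of $\alpha_r$ over $\beta'$ against
$\alpha_{r-1}$. At $t_-$, the lead of $\alpha_r$ over $\beta'$ is at least $-n^{r-1+2\eta}$.
For $r=1$ this follows from (T3). For $r\ge2$ it follows from (T1), because leads
change at rate at most one. Consequently, for $n^{r+5\eta}\le t\le t_+$, this lead is
at least $tD_{\beta'}/3\ge n^\eta$.

After $t_+$, as long as $\alpha_r$ holds, opposing actions not adjacent to $\alpha_r$
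cannot gain on $\alpha_{r-1}$. So the opponent effectively plays only neighbours of
$\alpha_r$. No competitor gains on $\alpha_r$ against $\alpha_{r-1}$. Against another
neighbour $\beta$, a competitor $\beta'$ can gain only if it is adjacent to $\beta$, and
then at rate at most $L/n$. By (C2), such a competitor has
$D_{\beta'}\ge n^{-\eps}/2$, so it trails by at least $n^{r+1-\eta-\eps}/6$ at $t_+$. By
time $n^{r+2-5\eta}$ it has recovered at most $Ln^{r+1-5\eta}$, which is much smaller.
This proves the claim.

At time $n^{k+\eps_k}$, both $\alpha_{k-1}$ and $\alpha_k$ hold. They are mutual best replies
with gaps at least $n^{-1-\eps}$, and all other actions have total probability at most
$2ne^{-L^2}$. Hence all their leads grow linearly from then on. This proves
convergence and the upper bound on $t_c$. For $k=1$, the lower bound follows from
$\max_jq_j(t_1)=o(1)$. For $k\ge2$, the action $\alpha_{k-2}\ne\alpha_k$ still holds at time
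$n^{k-\eps_{k-2}}$.
\end{proof}

For a fixed action, a ball of fixed radius is w.h.p.\ a tree. At each newly reached
action, the values $n(1-\text{payoff})$ of its new edges converge to an independent
Poisson process of unit rate. Let $Y_1,Y_2,\dots$ be the first points of the processes
met along the best-response path. They are independent standard exponential
variables, and the path ends at the first $r$ with $Y_{r+1}>Y_r$. Hence
$\Pr(k(\alpha)\ge r)\to1/r!$, and the final value of $n(1-\text{payoff})$ has limiting
density
\[
\sum_{r\ge1}e^{-2x}\frac{e^{-(r-1)x}}{(r-1)!}=\exp(e^{-x}-2x).
\]
The Poisson limit also gives (C1) w.h.p. Condition (C2) concerns at most $kL^4$
non-edges, each of which violates it with probability $O(n^{-\eps})$.
Proposition~\ref{prop:local} transfers these statements to the leader. By
Lemma~\ref{lem:path}, this proves Theorems~\ref{thm:selection} and~\ref{thm:time}
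with the leader in place of $\alpha^*$.

\section{Identifying the leader from the initial state}\label{sec:index}
We complete the proofs of Theorems~\ref{thm:selection} and~\ref{thm:time} by showing
that the leader minimizes the index. This requires blow-up times with relative
error $o(1/L)$.

In this section $\gamma_\beta,\chi_\beta,I_\beta$ are measured in the time $\tau$. This
multiplies all indices by the same factor, and replaces $\Gamma p_\beta/12$ by
$\Gamma w_\beta(0)$ in their definition. A \emph{contender} is an action with
$(Z_\beta/L,g_\beta/\sqrt L)=(z_*,g_*)+o(1)$, for an arbitrary but fixed error sequence.

\begin{lemma}\label{lem:fine}
The following hold w.h.p.\ for every $\alpha$.
\begin{enumerate}
\item[(a)] $h'(0)=O(\kappa^3\sqrt L)$. In every $\alpha$-variant with unchanged payoffs,
\[
\gamma_\alpha=h(0)+O(N/\sqrt n),\qquad
\chi_\alpha=h'(0)+(R(0,0)-\Gamma)w_\alpha(0)+O(N/\sqrt n).
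\]
For $\beta\ne\alpha$, the numbers $w_\beta(0),\gamma_\beta,\chi_\beta$ are within
$O(N/\sqrt n)$ of their cavity values.
\item[(b)] If $\alpha$ is a contender, then
$h(\tau)=h(0)+h'(0)\tau+\frac\Gamma2g_\alpha\tau^2+o(L^{-1/2})$ on $[0,T_\circ]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bound on $h'(0)$ follows from Lemma~\ref{lem:response}(a) and Hoeffding's
inequality. At time zero, $w_\alpha'=O(N)$, and on the other actions
$w'=w_\circ'+JM_{\cdot\alpha}w_\alpha$ up to a vector of norm $O(N/\sqrt n)$. Now use
$x''=Mw'$ and Lemma~\ref{lem:response}(b) with $\tau=s=0$. A player's average speed is
a bilinear form in the two weight vectors with norm $O(1/n)$, so it and its first
derivative differ from their cavity values by $O(N/\sqrt n)$.

(b) Write $O_2(u)$ for a vector of norm at most $\kappa^Cu\sqrt n$. Let $\bar w$ be
$w_\circ$ with its heavy coordinates set to zero, and let $\sigma=(\log w_\circ)'$ be the
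vector of centred speeds. Both $w_\circ-\bar w$ and its derivative are $O_2(L^{-5})$.
Outside the heavy set, the coordinates of $\bar w,\bar w',\sigma$ are at most $\kappa^C$
in absolute value. Moreover $\sigma'=O_2(1)$, so
$\bar w''=\bar w(\sigma^2+\sigma')=O_2(1)$, with products taken coordinatewise.

Thus $\bar w$ and $w_\circ$ equal their first-order Taylor polynomials up to $O_2(1/L)$.
The same then holds for $\sigma$, which is a linear plus a bilinear function of
$w_\circ$, and for the product $\bar w'=\bar w\sigma$. Integration gives
\[
w_\circ(\tau)=w_\circ(0)+\tau w_\circ'(0)+\tfrac12\tau^2\bar w''(0)+O_2(L^{-3/2}).
\]
Let $y$ be the column part of $\bar w''(0)$. Applying Hoeffding's inequality to the
remainder, as in Lemma~\ref{lem:response}, we obtain
\begin{equation}\label{eq:hexp}
h(\tau)=h(0)+h'(0)\tau+\frac{\tau^2}{2}\,\frac{a_\alpha\cdot y}{\sqrt n}+O(\kappa^C/L).
\end{equation}

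We next find the component of $y$ along $Z^c$. For the original system, let $\lambda'$
be the initial derivative of the column player's average speed. Both average speeds
are initially $O(n^{-1/2})$ in probability. So, up to a vector of norm $o(\sqrt n)$,
\[
w_j''(0)=Z_j(g_j^2+u_j-\lambda'),\qquad u_j=\frac1{\sqrt n}\sum_ib_{ij}Z_ig_i .
\]
Given $Z$, the summands of $u_j$ are independent, so
$\E[g_j^4+u_j^2\mid Z]=O(1+Z_j^2)$. For $r=1,2$, Chebyshev's inequality gives the
following limits in probability, using independence of columns in the first and of
rows in the second:
\[
\frac1n\sum_jZ_j^rg_j^2\to2\,r!,\qquad
\frac1n\sum_jZ_j^ru_j=\frac1n\sum_iZ_ig_i\sum_j\frac{b_{ij}Z_j^r}{\sqrt n}\to\Gamma\,(r+1)! .
\]
Since $\sum_jw_j''=0$, it follows that $\lambda'\to2+2\Gamma$. Hence
$\frac1n\sum_jZ_jw''_j(0)\to2\Gamma$, and $\frac1n\sum_jw_j''(0)^2$ is bounded in
probability. By (a), passing to the cavity changes the vector $(w_j''(0))$ by $O(N)$
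in norm. Deleting heavy coordinates does not increase its norm, and changes its
inner product with $Z^c$ by $o(n)$. Therefore, uniformly in $\alpha$,
\[
y=(\Gamma+o(1))Z^c+y^\perp,\qquad y^\perp\perp Z^c,
\]
with $\max_\alpha\|y^\perp\|/\sqrt n$ bounded in probability. Apply \eqref{eq:budget} to
the span of $Z^c$ and $y$, which depends only on the cavity. A contender has
$Z_\alpha+g_\alpha^2/4=(1+o(1))L$, so $a_\alpha\cdot y^\perp=o(\sqrt L)\|y^\perp\|$.
Substituting in \eqref{eq:hexp} proves (b).
\end{proof}

\begin{proposition}\label{prop:index}
W.h.p.\ the leader is the unique minimizer of the index.
\end{proposition}
\begin{proof}
Rescale once more: multiply times and indices by $\sqrt L$, divide $W,\gamma$ by
$\sqrt L$, and divide $w,\chi$ by $L$. By Lemma~\ref{lem:fine}(a), every $\chi_\beta$ is
now $o(1)$. For a contender $\beta$ in the original system, use its cumulative weight
$W$ as the independent variable. Equation \eqref{eq:scalar} and
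Lemmas~\ref{lem:response}(c) and~\ref{lem:fine} give, up to time $T$,
\[
\frac{dw}{dW}=\gamma_\beta+\chi_\beta\tau+\Gamma W+\frac{S(W)}{L},\qquad
\frac{d\tau}{dW}=\frac1w,
\]
where
\[
S(W)=\frac\Gamma2g_*\tau(W)^2+\Gamma^2\int_0^W(\tau(W)-\tau(U))^2\,dU+o(1+W).
\]
Let $(w_0,\tau_0)$ solve the same system without $S$, so that $\tau_0(\infty)=I_\beta$.
Both $w$ and $w_0$ equal $(1+o(1))(z_*+g_*W+\Gamma W^2/2)$. Hence $S=S_*+o(1+W)$ for a
function $S_*=O(1+W)$ that depends on neither $\beta$ nor $n$. Subtraction gives
\[
\tau(W)-\tau_0(W)=-\int_0^W\frac{1}{w(U)w_0(U)}
\int_0^U\Bigl(\chi_\beta(\tau-\tau_0)+\frac SL\Bigr)\,dU'\,dU .
\]
Since $ww_0\ge c(1+U)^4$ and $\chi_\beta=o(1)$, we get $\tau-\tau_0=O(1/L)$ uniformly. By
the angle argument in Lemma~\ref{lem:race}, the value of $W$ at time $T$ tends to
infinity for every contender. There the difference is therefore $(D+o(1))/L$, with
a constant $D$ common to all contenders. Consequently
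\begin{equation}\label{eq:order}
I_\beta\ge T-\frac{D+o(1)}{L}.
\end{equation}
Equality holds for the action $\alpha$ of $\Omega_\alpha$. Indeed, its final value of $W$ is
at least $c\sqrt{K/L}$, so $\tau_0(\infty)-\tau_0(W)=o(1/L)$.

Now add $\eps\in[1/L,1]$ to $Z_\alpha$, and write $\widetilde I$ for the new indices.
Suppose that $\widetilde I_\beta\le\widetilde I_\alpha$ for some $\beta\ne\alpha$. For $g\ge0$
and $\chi=0$, the index integral equals $\Theta(z,g)$, and
$\widetilde I_\alpha=\Theta_*+o(1)$. Fatou's lemma and Lemmas~\ref{lem:var}
and~\ref{lem:data}(c) then show that $\beta$ is a contender. Near $(z_*,g_*,0)$, the
index is a smooth function of $(w(0),\gamma,\chi)$ with negative derivative in $w(0)$.
So Lemma~\ref{lem:fine}(a) gives
\[
\widetilde I_\beta=I_\beta+O(N/\sqrt n),\qquad \widetilde I_\alpha\le I_\alpha-c\eps/L .
\]
The error in \eqref{eq:order} does not depend on $\eps$, so these bounds contradict
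\eqref{eq:order} if $\eps\to0$ slowly enough. After the increase, $\alpha$ is thus the
unique minimizer, and it takes over by Proposition~\ref{prop:takeover}. Apply
\eqref{eq:shift} and sum over $\alpha$.
\end{proof}

\section{How large are the basins?}\label{sec:basins}
The mean payoff $m_\alpha$ is fixed by the game, whereas $Z_\alpha$ and $g_\alpha-m_\alpha$
vary with the initial state. The exponent $\theta$ comes from separating these two
contributions to \eqref{eq:profile}.

\begin{proof}[Proof of Theorem~\ref{thm:basins}]
Let $e_\infty$ be the limit of the trajectory, and fix a small $\eta>0$. Since
$\E e^{um_\alpha}\le e^{u^2/2}$, w.h.p.\ at most $n^{\theta+C\eta}$ actions have
$m_\alpha\ge(g_*/2-\eta)\sqrt L$. By \eqref{eq:profile} and Section~\ref{sec:path},
w.h.p.\ $e_\infty=e(\alpha)$ for one of them. Among these equilibria, those with
$V(e)<n^{-\theta-2C\eta}$ have total basin probability at most $n^{-C\eta}$. Hence
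$V(e_\infty)\ge n^{-\theta-2C\eta}$ w.h.p.

For the upper bound, fix a game in which all degrees are at most $L^2$, and all rows
of $a$ and columns of $b$ have mean square $1+o(1)$. These properties hold w.h.p.
Given the game, $Z_\alpha$ is independent of
$g_\alpha-m_\alpha=n^{-1/2}\sum_ja_{\alpha j}(Z_j-1)$. Chernoff's bound gives
\[
\Pr\bigl(Z_\alpha\ge(z_*-\eta)L,\ g_\alpha-m_\alpha\ge(g_*/2-\eta)\sqrt L\bigr)
\le n^{-z_*-g_*^2/8+C\eta}=n^{-\theta+C\eta}.
\]
At most $n^{\theta-2C\eta}$ equilibria have $V(e)>n^{-\theta+2C\eta}$, and each has
$n^{o(1)}$ actions within graph distance $\ell$. The probability that any of these
actions satisfies the displayed event is $o(1)$. But w.h.p.\ the leader satisfies it
and lies within distance $\ell$ of $e_\infty$. Hence $V(e_\infty)\le n^{-\theta+2C\eta}$
w.h.p.

The probability that $V(e_\infty)$ lies in a given interval is the expected total basin
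probability of the equilibria with $V(e)$ in that interval. This proves the first
assertion. At most $n^{\theta+\eps}$ equilibria have $V(e)\ge n^{-\theta-\eps}$, which gives
the second. The last follows from the first with $\eps/2$ in place of $\eps$.
\end{proof}

\section{Limitations}
\begin{itemize}
\item The index is correct with high probability over the game and the initial
state. Unlike the certificate of \cite{Hirota}, it gives no guarantee for an
individual instance.
\item Independent payoffs, as used in the experiments of \cite{Hirota}, are not
covered. The feedback term in \eqref{eq:riccati} vanishes when $\Gamma=0$, and
Section~\ref{sec:path} uses (H2).
\item The error terms tend to zero slowly, and we make no claim for small $n$.
\item Theorem~\ref{thm:basins} describes the equilibria that attract almost all
initial states. It does not give the size of the largest basin, or of the basin of
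a uniformly chosen equilibrium.
\item We treat two players, continuous time, uniform payoff marginals and uniform
initial states.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris and T.~Sandholm.
(Doubly) exponential lower bounds for follow the regularized leader in potential
games. arXiv:2601.23248, 2026.
\bibitem{AMP} G.~Ashkenazi-Golan, D.~Mergoni Cecchelli and E.~Plumb. Simultaneous
best-response dynamics in random potential games. arXiv:2505.10378, 2025.
\bibitem{CMQS} A.~Collevecchio, H.~A.~Mimun, M.~Quattropani and M.~Scarsini. Basins
of attraction in two-player random ordinal potential games. arXiv:2407.05460, 2024.
\bibitem{Davis} B.~Davis. Reinforced random walk. \emph{Probability Theory and
Related Fields} 84, 203--229, 1990.
\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and
Applications}, second edition. Springer, 1998.
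\bibitem{DG} S.~Durand and B.~Gaujal. Complexity and optimality of the best response
algorithm in random potential games. \emph{Symposium on Algorithmic Game Theory},
2016.
\bibitem{GF} T.~Galla and J.~D.~Farmer. Complex dynamics in learning complicated
games. \emph{PNAS} 110, 1232--1236, 2013.
\bibitem{Hirota} D.~Hirota. Payoff-based certificates for convergence to pure Nash
equilibria under replicator dynamics. arXiv:2611.20407, 2026.
\bibitem{Hirota2} D.~Hirota. When basin probabilities become noncomputable in
replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{MQS} H.~A.~Mimun, M.~Quattropani and M.~Scarsini. Best-response dynamics in
two-person random games with correlated payoffs. arXiv:2209.12967, 2022.
\bibitem{OD} M.~Opper and S.~Diederich. Phase transition and $1/f$ noise in a game
dynamical model. \emph{Physical Review Letters} 69, 1616--1619, 1992.
\bibitem{PP} I.~Panageas and G.~Piliouras. Average case performance of replicator
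dynamics in potential games via computing regions of attraction. \emph{ACM
Conference on Economics and Computation}, 703--720, 2016.
\bibitem{RBBC} F.~Roy, G.~Biroli, G.~Bunin and C.~Cammarota. Numerical implementation
of dynamical mean field theory for disordered systems: application to the
Lotka--Volterra model of ecosystems. \emph{Journal of Physics A} 52, 484001, 2019.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University
Press, 2018.
\bibitem{ZH} B.~Zhang and J.~Hofbauer. Equilibrium selection via replicator dynamics
in $2\times2$ coordination games. \emph{International Journal of Game Theory} 44,
433--448, 2015.
\end{thebibliography}
\end{document}
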